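\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\then}{\Rightarrow}
\newcommand{\sy}[1]{\mathit{#1}}
\newcommand{\stp}[1]{\langle #1\rangle}
\newcommand{\CG}{\mathsf{C}_\Gamma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Max}{\mathrm{Max}}

\title{Decidability Dichotomies for Modal Logics of Confluence between Transitive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study multimodal logics in which every agent is a $\mathsf{K4}$ or an $\mathsf{S4}$ modality, and the only interaction is the Church--Rosser axiom $\Diamond_a\Box_b\varphi\then\Box_b\Diamond_a\varphi$ for the pairs of distinct agents that are adjacent in a graph. We show that three pairwise confluent agents give an undecidable logic, although no commutativity axiom is present. We then classify all finite graphs. The logic is decidable, and has the finite model property, exactly when the graph has no triangle. Global satisfiability, the problem solved by clausal resolution, is decidable exactly when the graph has no cycle. It is not decidable in multiply recursive time as soon as there is an edge.
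\end{abstract}

\section{Introduction}

A multimodal frame can be read as a family of rewriting systems on one set of objects, with one system for each agent. If $R_a$ is many-step reduction in system $a$, then $R_a$ is transitive, and $\Box_a\varphi$ says that every $a$-reduct satisfies $\varphi$. Two relations $R_a$ and $R_b$ are \emph{confluent with each other} if
\begin{equation}\tag{CR}
\forall x,y,z\;\bigl(xR_ay\wedge xR_bz\then\exists w\,(yR_bw\wedge zR_aw)\bigr).
\end{equation}
Rewriting theory calls this commutation, and uses it to prove confluence of a union of systems from confluence of its parts \cite{BN98}. In modal logic it corresponds to the axiom
\[\mathbf{G}_{a,b}:\quad \Diamond_a\Box_b\varphi\then\Box_b\Diamond_a\varphi ,\]
the two-agent form of Geach's axiom. It differs from the \emph{commutativity} axiom $\Box_a\Box_b\varphi\Leftrightarrow\Box_b\Box_a\varphi$, which we never assume.

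Nalon, Marcos and Dixon \cite{NMD14} propose clausal resolution for logics of confluence, partly as a way of verifying properties of rewriting systems. Each of their axioms concerns a single agent, so their logics are fusions. They remark that confluence axioms which mix agents might lead to undecidability. For transitive agents and the axioms $\mathbf{G}_{a,b}$ with $a\neq b$, we determine exactly when this happens.

Let $\Gamma$ be a finite simple graph whose vertices are the agents. The logic $\CG$ is the fusion of one copy of $\mathsf{K4}$ or $\mathsf{S4}$ for each agent, extended by $\mathbf{G}_{a,b}$ for each edge. Table~\ref{tab:main} gives the classification. It does not depend on which agents are reflexive.

\begin{table}
\centering
\begin{tabular}{|l|l|l|}\hline
The graph $\Gamma$ & The logic $\CG$ & Global satisfiability\\ \hline
is a forest & decidable, finite model property & decidable\\
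has a cycle, but no triangle & decidable, finite model property & undecidable\\
has a triangle & undecidable, no finite model property & undecidable\\ \hline
\end{tabular}
\smallskip
\caption{Logics of confluence between transitive agents.}\label{tab:main}
\end{table}

The last row is the main result. The known undecidability results for products and commutators of transitive logics \cite{GKWZ05} assume commutativity as well as (CR). Without commutativity there are two obstacles. A formula constrains only the worlds reached by boundedly many changes of agent. Moreover, along a transitive relation a model may insert extra worlds into any chain that we try to build. We overcome these obstacles by using a zigzag in two agents as a ruler, which bounds the length of chains in the third agent. A chain of exactly known length then yields the next ruler.

Section~\ref{sec:logics} defines the logics, Section~\ref{sec:fmp} constructs finite models, and Sections~\ref{sec:triangle} and~\ref{sec:global} prove the negative results. Related work is discussed in Section~\ref{sec:closing}.

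\section{The Logics $\CG$}\label{sec:logics}

Formulae are built from propositional symbols, $\mathbf{true}$, $\neg$, $\wedge$, and an operator $\Box_a$ for each agent $a\in\{1,\dots,N\}$. The other connectives and the Kripke semantics are as usual \cite{BRV01}. We write $a\sim b$ if $a$ and $b$ are adjacent in $\Gamma$, so $a\sim b$ implies $a\neq b$. An arbitrary set of agents is fixed and called \emph{reflexive}.

\begin{definition}
A \emph{$\Gamma$-frame} is a frame $(W,R_1,\dots,R_N)$ in which every $R_a$ is transitive, $R_a$ is reflexive for each reflexive agent, and {\rm(CR)} holds whenever $a\sim b$. A \emph{$\Gamma$-model} is a model based on a $\Gamma$-frame.
\end{definition}

The axioms of $\CG$ are Sahlqvist formulae, so $\CG$ is the set of formulae valid in all $\Gamma$-frames.

\begin{definition}
A pair $(\chi,\varphi)$ is \emph{globally satisfiable} if there is a $\Gamma$-model in which $\chi$ holds at every world and $\varphi$ holds at some world.
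\end{definition}

This problem is the complement of global consequence. By renaming of subformulae, it is equivalent to satisfiability over $\Gamma$-frames of finite sets of clauses in the normal form of \cite{NMD14}, since those clauses hold at all reachable worlds.

We use three simple facts. First, $\Gamma$-frames are defined by one first-order sentence, so unsatisfiability, local or global, is recursively enumerable. Either problem is therefore decidable if finite models suffice for it. Secondly, (CR) is preserved when either relation is replaced by its transitive or its reflexive closure, as one sees by pasting squares. Thirdly, the identity relation satisfies (CR) with every relation. In the negative results, unused agents are interpreted by the identity, and the models we construct are reflexive for every agent.

\section{Finite Models}\label{sec:fmp}

Condition (CR) says that $R_b$ is a simulation with respect to $R_a$. We therefore order worlds by simulation and keep only maximal ones.

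\subsection{Maximal Successors}

Let $\M$ be a $\Gamma$-model with set of worlds $W$, and let $\Sigma$ be a finite set of formulae closed under subformulae. For each $\psi\in\Sigma$, add a \emph{definition symbol} $p_\psi$ that is true exactly where $\psi$ is, taking $p_\psi=\psi$ if $\psi$ is a symbol. By passing to an elementary extension, assume that $\M$ is $\omega$-saturated. Then, if $X$ is $W$ or a set $R_a(x)$ of successors, every set of formulae that is finitely satisfiable in $X$ is satisfiable in $X$.

Write $\theta\preceq\theta'$ if $\theta'\then\theta$ is valid in all frames whose relations are transitive. A \emph{fragment} is a set of formulae that contains $\mathbf{true}$ and all $p_\psi$ and $\neg p_\psi$, is closed under $\wedge$, and is well-quasi-ordered by $\preceq$. The conjunctions of these literals form a fragment $P_*$. For a fragment $P$, let $P^a$ be its closure under $\wedge$ and $\Diamond_a$.

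\begin{lemma}
$P^a$ is a fragment.
\end{lemma}

\begin{proof}
Each member of $P^a$ can be written as $\alpha\wedge\Diamond_a\theta_1\wedge\dots\wedge\Diamond_a\theta_k$ with $\alpha\in P$, and so, recursively, as a finite tree labelled by $P$. By Kruskal's theorem \cite{Kru60}, such trees are well-quasi-ordered by homeomorphic embeddings that weakly increase labels. Given an infinite sequence, pass to a subsequence with increasing root labels, and choose $\theta$ before $\theta'$ such that the tree of $\theta$ embeds into that of $\theta'$. The embedding preserves proper descendants, and still does so if the root is sent to the root instead. As $R_a$ is transitive, $\theta'$ implies $\theta$. \qed
\end{proof}

An \emph{ideal} is a nonempty, directed, downward closed set. In a well-quasi-order there is no infinite strictly descending chain of downward closed sets. Also, each downward closed set includes only finitely many maximal ideals, and every ideal included in it lies within one of them (see \cite{FG09}).

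Fix $P^a$. For a world $x$ of any model with transitive relations, the set $\Th(x)$ of members of $P^a$ true at $x$ is an ideal. Write $x\le y$ if $\Th(x)\subseteq\Th(y)$, and $x\equiv y$ if equality holds. If $x\le y$, then $x$ and $y$ agree on all definition symbols. Saturation gives the following property.
\begin{equation}\tag{S}
\text{If $x\le y$, $y\in W$ and $xR_ax'$, then $x'\le y'$ for some $y'\in R_a(y)$.}
\end{equation}
Choose one representative of each $\equiv$-class of $W$. Let $X$ be $W$ or some $R_a(x)$, and put $D(X)=\bigcup_{y\in X}\Th(y)$. By saturation, each maximal ideal of $D(X)$ equals $\Th(y)$ for some $y\in X$. Let $\Max(X)$ be the finite set of representatives of these worlds. Thus every member of $\Max(X)$ is equivalent to a member of $X$, and every member of $X$ is below a member of $\Max(X)$. We write $\Max(x)$ for $\Max(R_a(x))$. Let $\Max^+(x)$ be the least set that includes $\Max(x)$ and includes $\Max(y)$ for each of its members $y$.

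\begin{lemma}\label{lem:finite}
$\Max^+(x)$ is finite.
\end{lemma}

\begin{proof}
Put $D_x=D(R_a(x))=\{\theta:\Diamond_a\theta\in\Th(x)\}$. If $y\in\Max(x)$, then $D_y\subseteq D_x$ by transitivity, and $\Max(y)=\Max(x)$ when equality holds. So $\Max^+(x)$ is the union of $\Max(x)$ and the sets $\Max^+(y)$ with $y\in\Max(x)$ and $D_y\subsetneq D_x$. The claim follows by well-founded induction on $D_x$. \qed
\end{proof}

For $y\in W$, write $x\leadsto_b y$ if $x\le x_1$, $x_1R_by_1$ and $y_1\le y$ for some $x_1,y_1\in W$.

\begin{lemma}\label{lem:push}
Let $x\leadsto_b y$.
\begin{enumerate}
\item If $x$ satisfies $p_{\Box_b\psi}$, then $y$ satisfies $p_\psi$ and $p_{\Box_b\psi}$.
\item Let $a\sim b$, and let $x'\in R_a(x)$ or $x'\in\Max(x)$. Then $x'\leadsto_b y'$ for some $y'\in\Max(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from transitivity of $R_b$. For item 2, (S) gives $x_2\in R_a(x_1)$ with $x'\le x_2$. Then (CR) gives $y_2\in R_a(y_1)$ with $x_2R_by_2$. By (S) again, $y_2$ is below a member of $R_a(y)$, and hence below a member of $\Max(y)$. \qed
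\end{proof}

\subsection{Graphs without Triangles}

The finite model is built in layers. Each layer supplies witnesses for one agent $a$, together with the edges required by the neighbours of $a$. If there is no triangle, the latter edges need not be confluent with each other.

\begin{theorem}\label{thm:fmp}
If $\Gamma$ has no triangle, then $\CG$ has the finite model property and is decidable.
\end{theorem}

\begin{proof}
Let $\varphi$, of modal depth $d$, hold at $x_0$ in $\M$, and let $\Sigma$ be its set of subformulae. Put $m=Nd$, and let $c_1,c_2,\dots$ be the periodic sequence $1,\dots,N,1,\dots,N,\dots$. Define $P_{m+1}=P_*$ and $P_j=(P_{j+1})^{c_j}$. At stage $j$, the notions $\Max$ and $\leadsto_b$ refer to $P_j$. The fragments shrink, so a relation $x\leadsto_b y$ that holds at one stage holds at all later stages. Let $\nu_a(i)$ be the least $j\ge\max(i,1)$ with $c_j=a$. Note that $\nu_a(i)\le i+N$.

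We build finite layers $L_0,\dots,L_m$ of nodes, edges labelled by agents, and a map $h$ from nodes to $W$. The layer $L_0$ is one node, mapped to $x_0$. At stage $j\ge1$, put $a=c_j$, and call $u\in L_i$ \emph{due} if $i<j=\nu_a(i)$. The layer $L_j$ consists of new nodes $(u,y)$, where $u$ is due and $y\in\Max^+(h(u))$, with $h(u,y)=y$. It is finite by Lemma~\ref{lem:finite}. We add
\begin{itemize}
\item an $a$-edge from $u$ to $(u,y)$, if $y\in\Max(h(u))$;
\item an $a$-edge from $(u,y)$ to $(u,y')$, if $y'\in\Max(y)$;
\item a $b$-edge from $(u,y)$ to $(v,z)$, if $b\sim a$, there is a $b$-edge from $u$ to $v$, and $y\leadsto_b z$.
\end{itemize}
For every agent $b$, a $b$-edge from $u$ to $v$ satisfies $h(u)\leadsto_b h(v)$. No edge leads to an earlier layer, so every old edge from a due node leads to a due node.

We claim that after each stage the edges satisfy (CR) for adjacent agents. Consider two edges with a common source and adjacent labels, at least one of them new. If the source is an old node $u$, they are an $a$-edge to some $(u,y)$ and an old $b$-edge to some $v$. Lemma~\ref{lem:push} gives $z\in\Max(h(v))$ with $y\leadsto_bz$, and $(v,z)$ closes the square. If the source is a new node $(u,y)$, one of the labels is $a$, because two neighbours of $a$ are never adjacent. The targets are then some $(u,y')$ and $(v,z)$. Lemma~\ref{lem:push} gives $z'\in\Max(z)$ with $y'\leadsto_bz'$, and $(v,z')$ closes the square.

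For each agent, take the transitive closure of its edges, and add the identity if the agent is reflexive. Give each node $u$ the valuation of $h(u)$. The result is a finite $\Gamma$-model. The $a$-edges from $L_i$ end in layers $L_{i'}$ with $i\le i'\le\nu_a(i)$, and $\nu_a(i')=\nu_a(i)$ for these layers. Hence all $R_a$-successors of $L_i$ lie in layers of index at most $i+N$.

We show by induction that $u\in L_i$ and $h(u)$ agree on each $\psi\in\Sigma$ whose modal depth $k$ satisfies $i+Nk\le m$. Only the case $\psi=\Box_a\xi$ needs an argument. If $h(u)$ satisfies $\psi$, then $h(v)$ satisfies $\xi$ for every $R_a$-successor $v$ of $u$. This follows from Lemma~\ref{lem:push}, and from reflexivity of $\M$ for an added loop. If $h(u)$ falsifies $\psi$, then at stage $\nu_a(i)\le m$ some member of $\Max(h(u))$ falsifies $\xi$, and $u$ has an $a$-edge to a node mapped to it. In both cases the induction hypothesis applies to the successors. In particular, $\varphi$ holds at the node of $L_0$. \qed
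\end{proof}

\subsection{Forests}

For a global assumption, boundedly many layers are not enough. We remove a leaf of $\Gamma$ instead, and afterwards restore its relation as a simulation.

\begin{theorem}\label{thm:forest}
If $\Gamma$ is a forest, every globally satisfiable pair is globally satisfiable in a finite $\Gamma$-model. Hence global satisfiability is decidable.
\end{theorem}

\begin{proof}
We use induction on the number of edges. If there are none, transitive filtration applies \cite{BRV01}. Otherwise, let $\ell$ be an agent whose only neighbour is $a$. Let $\M$ globally satisfy $(\chi,\varphi)$, let $\Sigma$ consist of the subformulae of $\chi$ and $\varphi$, and use the fragment $P_*^a$. Let $F$ be the union of $\Max(W)$ and the sets $\Max^+(y)$ for $y\in\Max(W)$. This set is finite. For $y\in F$, add a symbol $q_y$ that is true at the worlds equivalent to $y$. Let $\chi'$ be the conjunction of the following formulae:
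\begin{itemize}
\item[(a)] $p_\chi$ and the defining equivalences of the $p_\psi$, such as $p_{\neg\xi}\Leftrightarrow\neg p_\xi$ and $p_{\Box_b\xi}\Leftrightarrow\Box_bp_\xi$, except those for $\Box_\ell$;
\item[(b)] $\neg\theta$, for each $\theta\in P^a_*$ that is $\preceq$-minimal among those satisfied nowhere in $\M$ (there are finitely many up to equivalence);
\item[(c)] $q_y\then\alpha_y\wedge\bigwedge_{z\in\Max(y)}\Diamond_aq_z$ for $y\in F$, where $\alpha_y$ is the conjunction of the literals $p_\psi,\neg p_\psi$ true at $y$.
\end{itemize}
The formula $\chi'$ holds throughout $\M$ and does not mention $\ell$. Apply the induction hypothesis for $\Gamma-\ell$ to each pair $(\chi',q_y)$, and let $\M'$ be the disjoint union of the resulting finite models. By (b) and saturation, each world $u$ of $\M'$ satisfies $u\le x$ for some $x\in W$.

For worlds of $\M'$, put $uZv$ if $u\leadsto_\ell y$ and $v$ satisfies $q_y$, for some $y\in F$. By Lemma~\ref{lem:push} and (c), $Z$ and $R_a$ satisfy (CR). Let $R_\ell$ be the transitive closure of $Z$, with the identity added if $\ell$ is reflexive. Then $\M'$ is a $\Gamma$-model.

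It remains to check $p_{\Box_\ell\xi}\Leftrightarrow\Box_\ell p_\xi$ at each world $u$. Choose $x\in W$ with $u\le x$. The implication from left to right follows from Lemma~\ref{lem:push}, and from reflexivity at $x$ for an added loop. If $u$ falsifies $p_{\Box_\ell\xi}$, then some $z\in R_\ell(x)$ falsifies $\xi$, and $z\le y$ for some $y\in F$. Any world satisfying $q_y$ is then a $Z$-successor of $u$ that falsifies $p_\xi$. So every $p_\psi$ is equivalent to $\psi$ in $\M'$, and $\chi$ holds everywhere. Finally, some $y\in\Max(W)$ satisfies $\varphi$, and $\varphi$ holds in $\M'$ wherever $q_y$ does. \qed
\end{proof}

\section{Undecidability for Three Agents}\label{sec:triangle}

In this section the agents $1,2,3$ are pairwise adjacent. A \emph{tiling system} is a finite set of tiles, together with the information of which tiles may stand to the right of, and which above, each tile. It is undecidable whether a tiling system tiles the quadrant \cite{Ber66}. By K\"onig's lemma, it does so if it tiles arbitrarily large squares. Given a tiling system, we write a formula $\iota$ and a conjunction $\chi$ of formulae called \emph{constraints}.

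\subsection{Steps and Forbidden Paths}

A formula $\beta$ \emph{persists along} $b$ if $\beta\then\Box_b\beta$ is a constraint. An \emph{$a$-symbol} is a symbol that persists along both agents other than $a$. For each $a$, take an $a$-symbol $e_a$ whose negation also persists along both other agents. An \emph{$a$-step} $x\to_ay$ is a pair in $R_a$ whose members disagree on $e_a$. Put
\[\stp{a}\varphi=\bigl(e_a\wedge\Diamond_a(\neg e_a\wedge\varphi)\bigr)\vee\bigl(\neg e_a\wedge\Diamond_a(e_a\wedge\varphi)\bigr),\qquad [a]\varphi=\neg\stp{a}\neg\varphi .\]
These are the modalities of $\to_a$. A \emph{path} is a sequence of steps, and an \emph{$a$-path} has $a$-steps only. A path \emph{spells} $\beta_1\cdots\beta_k$ if it has $k$ steps and $\beta_j$ holds after the $j$th step. When we count the worlds on a path, we count occurrences and omit the initial one.

Wherever the constraints hold, $\to_a$ and $\to_b$ satisfy (CR) for $a\ne b$. So an $a$-path and a path without $a$-steps that begin at the same world span a grid. We say that either path is \emph{pushed along} the other. The pushed copies of the $a$-path retain its $a$-symbols.

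A \emph{pattern} is a regular expression over the steps $1,2,3$ and tests $\beta?$, where $\beta$ is propositional. To \emph{forbid} a pattern, take a finite automaton for it and a new symbol for each state. Add the constraints $r$ for the initial state $r$, $r\then[a]r'$ and $r\wedge\beta\then r'$ for the transitions, and $\neg r$ for the final states. A path on which these constraints hold cannot match the pattern. Conversely, if no path of a model matches, the new symbols can be interpreted so that these constraints hold everywhere: make $r$ true wherever some run reaches the state $r$.

\subsection{The Constraints}

The construction proceeds in stages $n=1,2,\dots$. Indices of symbols are read modulo $4$. Put $a_i=1$ for odd $i$ and $a_i=2$ for even $i$. With $\theta$ ranging over tiles, we use
\begin{itemize}
\item an $a$-symbol $t_a$ for each agent, and $3$-symbols $o$, $\sy{old}$ and $Z^\theta$;
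\item $a_i$-symbols $F_i,M_i,S_i,E_i$ (first half, middle, second half, end) and $Y_i^\theta$;
\item a symbol $u$ that persists along $3$, and further symbols $c_i$ and $g_i$.
\end{itemize}
Put $X_i=F_i\vee M_i\vee S_i\vee E_i$. Omitting a tile superscript denotes the disjunction over all tiles. The first constraints are
\begin{align}
o&\then\stp{1}o\wedge\stp{2}o\wedge[3]u,\label{c:spy}\\
c_i&\then t_1\wedge t_2\wedge t_3,\label{c:trunk}\\
c_{i-1}&\then[a_i]\bigl(u\then c_i\wedge\sy{old}\wedge g_i\wedge\stp{3}c_i\bigr),\label{c:clock}\\
g_i&\then\stp{a_i}\bigl(X_i\wedge\stp{a_i}(X_i\wedge[3](\sy{old}\then g_i))\bigr).\label{c:grow}
\end{align}
They produce a $3$-path that gains one world per stage and, at stage $n$, an $a_n$-path that spells $X_n^{2n}$. We want this path to spell $F_n^{n-1}M_nS_n^{n-1}E_n$. To fix the order, we forbid
\begin{equation}\label{f:order}
(M_i\vee S_i)?;\,a_i^+;\,(F_i\vee M_i)?\qquad\text{and}\qquad E_i?;\,a_i^+;\,X_i?.
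\end{equation}

Lengths are fixed by rulers. There are eight \emph{kinds} of ruler, $\mathsf{Q}_i$ and $\mathsf{P}_i$, with the parameters in Table~\ref{tab:kinds}. A ruler is a zigzag in the agents $p$ and $q$, and it measures paths of the third agent $s$. The symbols $G^\theta$ record the tiles on the ruler, and the symbols $H^\theta$ record those on the next ruler. Rulers will be produced in the order $\mathsf{Q}_1,\mathsf{P}_2,\mathsf{Q}_2,\mathsf{P}_3,\dots$, with lengths $1,1,2,2,\dots$.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}\hline
 & $\mathsf{Q}_i$ & $\mathsf{P}_i$\\ \hline
agents $p,\ q,\ s$ & $a_i,\ 3,\ a_{i+1}$ & $a_{i-1},\ a_i,\ 3$\\
$\sy{init}$ & $M_i\wedge t_3$ & $E_i\wedge t_{a_{i-1}}$\\
$\sy{walk}$ & $S_i\vee E_i$ & $F_{i-1}\vee M_{i-1}$\\
$\sy{end}$ & $E_i$ & $M_{i-1}$\\
$G^\theta,\ H^\theta$ & $Z^\theta,\ Y_{i+1}^\theta$ & $Y_i^\theta,\ Z^\theta$\\
measured formulae & $F_{i+1},\ S_{i+1},\ Y_{i+1}$ & $Z$\\
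slack $\delta$ & $0$ & $1$\\ \hline
\end{tabular}
\smallskip
\caption{The kinds of ruler.}\label{tab:kinds}
\end{table}

Each kind has its own symbols $\sy{in}$, $\sy{prev}$ and $\sy{new}$, and the last two persist along $s$. For each kind we add the constraint
\begin{equation}\label{c:ruler}
\begin{split}
\sy{init}\vee\sy{in}\then[p]\bigl(\sy{walk}\then{}&(\sy{prev}\wedge\stp{q}(G\wedge\sy{in}\wedge\sy{new}))\\
&\vee\stp{q}(G\wedge\stp{q}(G\wedge\sy{in}))\bigr).
\end{split}
\end{equation}
Let $\rho_C$ be the pattern $p;\sy{prev}?;q;\sy{new}?;s^+;C?$. For each kind we forbid
\begin{align}
&(\sy{new}\wedge G^\theta)?;\,p;\,\sy{prev}?;\,q;\,(\sy{new}\wedge G^{\theta'})?,\label{f:hor}\\
&\sy{init}?;\,\rho_C^*;\,\sy{end}?;\,(s^+;C?)^{\delta+1},\label{f:len}\\
&\sy{init}?;\,\rho_H^+;\,(G^\theta\wedge H^{\theta'})?;\,\rho_H^*;\,\sy{end}?;\,(s^+;H?)^{\delta}.\label{f:ver}
\end{align}
Pattern (\ref{f:hor}) is forbidden when $\theta'$ may not stand to the right of $\theta$, pattern (\ref{f:len}) for each measured formula $C$, and pattern (\ref{f:ver}) when $\theta'$ may not stand above $\theta$. This completes $\chi$. With $\sy{prev}$ and $\sy{new}$ of kind $\mathsf{Q}_1$, put
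\[\iota=o\wedge\stp{3}\bigl(c_1\wedge\stp{3}(c_1\wedge\stp{1}(M_1\wedge\stp{1}(E_1\wedge\sy{prev}\wedge\stp{3}(\sy{new}\wedge Z))))\bigr).\]

\begin{definition}
A \emph{ruler} of a given kind and of length $r\ge1$, carrying the tiles $\theta_1\cdots\theta_r$, is a path
\[x_0\to_px_1'\to_qx_1\to_p\dots\to_px_r'\to_qx_r\]
such that $x_0$ satisfies $\sy{init}$, $x_r$ satisfies $\sy{end}$, and, for $1\le j\le r$, $x_j'$ satisfies $\sy{prev}$ and $x_j$ satisfies $\sy{new}\wedge G^{\theta_j}$.
\end{definition}

\begin{example}
On pairs $(k,j)$ of numbers up to $r$, let $p$-steps increase $k$ and $q$-steps increase $j$. Let $\sy{prev}$ hold at the pairs $(j+1,j)$ and $\sy{new}$ at the pairs $(j,j)$. Single steps may jump far. However, a path from $(0,0)$ to $(r,r)$ that matches $(p;\sy{prev}?;q;\sy{new}?)^*$ makes exactly $r$ rounds. Transitivity therefore does not shorten a ruler.
\end{example}

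\subsection{From a Model to a Tiling}

Let $\Box^{\le7}\chi$ be the conjunction of $\chi$ prefixed by each sequence of at most seven boxes of the agents $1,2,3$. Suppose that $\iota\wedge\Box^{\le7}\chi$ holds at a world $o_1$ of a $\Gamma$-model. The \emph{distance} of a world is the least number of edges of $R_1\cup R_2\cup R_3$ needed to reach it from $o_1$. The constraints hold up to distance $7$. By transitivity, following a whole $a$-path increases the distance by at most one.

\begin{lemma}[Measuring]\label{lem:measure}
Let a ruler carrying $\theta_1\cdots\theta_r$ lie within distance $6$, and let $\sigma$ be an $s$-path from its first world.
\begin{enumerate}
\item For each measured $C$, at most $r+\delta$ worlds on $\sigma$ satisfy $C$.
\item If $r+\delta$ worlds on $\sigma$ satisfy $H^{\theta_1'},\dots,H^{\theta'_{r+\delta}}$, in this order, then $\theta_j'$ may stand above $\theta_j$ for all $j\le r$.
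\end{enumerate}
\end{lemma}

\begin{proof}
Push $\sigma$ along the ruler. The resulting grid lies within distance $7$. For a world $z$ of the ruler, let $z^l$ be the world after $l$ steps on the copy of $\sigma$ that begins at $z$. It inherits the $s$-symbols of the $l$th world on $\sigma$. It also inherits $\sy{prev}$, $\sy{new}$, $\sy{end}$ and $G^\theta$ from $z$. Let $0=l_0<l_1<l_2<\cdots$, where $l_1,l_2,\dots$ are positions on $\sigma$ at which $C$ holds. For $j\le r$, the path
\[x_{j-1}^{l_{j-1}}\to_p(x_j')^{l_{j-1}}\to_qx_j^{l_{j-1}}\to_s^+x_j^{l_j}\]
matches $\rho_C$. Concatenate these paths, and continue along the copy of $\sigma$ at $x_r$. If there are $r+\delta+1$ positions, the result matches (\ref{f:len}). If item 2 fails, the result for $C=H$ matches (\ref{f:ver}). \qed
\end{proof}

\begin{lemma}[Building]\label{lem:build}
Let $w_0\to_p\dots\to_pw_r$, with $r\ge1$, lie within distance $5$ and spell $\sy{walk}^r$. Let $w_0$ satisfy $\sy{init}$ and $w_r$ satisfy $\sy{end}$. Suppose that no $q$-path from $w_r$ spells $G^{r+1}$. Then a ruler of length $r$ begins at $w_0$ and lies within distance $6$. Moreover, a $q$-path from $w_r$ spells $G^{\theta_1}\cdots G^{\theta_r}$, where $\theta_1\cdots\theta_r$ are the tiles it carries.
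\end{lemma}

\begin{proof}
We construct $q$-paths $\sigma_k$ from $w_k$ that spell a power of $G$ and end in a world $x_k$ satisfying $\sy{init}\vee\sy{in}$. The path $\sigma_0$ is empty. Given $\sigma_k$, push it along $w_k\to_pw_{k+1}$. The copy ends in a world $x'_{k+1}$ with $x_k\to_px'_{k+1}$, and this world inherits $\sy{walk}$ from $w_{k+1}$. Extend the copy by one step or by two, according to a true disjunct of (\ref{c:ruler}), to obtain $\sigma_{k+1}$.

Since $\sigma_r$ has at most $r$ steps, the first disjunct was used every time. So each $x'_j$ satisfies $\sy{prev}$, $x_j'\to_qx_j$, and $x_j$ satisfies $\sy{new}\wedge G^{\theta_j}$ for some tile $\theta_j$. The world $x_r$ inherits $\sy{end}$ from $w_r$. The $j$th world on $\sigma_r$ is reached from $x_j$ by $p$-steps, so it satisfies $G^{\theta_j}$. \qed
\end{proof}

\begin{lemma}\label{lem:totiling}
If $\iota\wedge\Box^{\le7}\chi$ is satisfiable, the tiling system tiles the quadrant.
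\end{lemma}

\begin{proof}
By (\ref{c:spy}), an infinite $1$-path and an infinite $2$-path begin at $o_1$. They span a grid of worlds that satisfy $o$ and lie within distance $2$. In this grid choose a staircase $o_1,o_2,\dots$ with $o_n\to_{a_{n+1}}o_{n+1}$. We construct, for each $n\ge1$,
\begin{itemize}
\item[(i)] a path $o_n\to_3v_0\to_3\dots\to_3v_n$ in which every $v_k$ satisfies $c_n$;
\item[(ii)] an $a_n$-path from $v_n$ to a world $m$, spelling $F_n^{n-1}M_n$;
\item[(iii)] a $\mathsf{Q}_n$-ruler of length $n$ that begins at $m$ and lies within distance $6$.
\end{itemize}
For $n=1$, these are given by $\iota$, (\ref{c:trunk}) and persistence. Suppose they are given for $n$, and put $a=a_n$ and $b=a_{n+1}$.

\emph{A long path.} Push (i) along $o_n\to_bo_{n+1}$, obtaining $o_{n+1}\to_3v_0'\to_3\dots\to_3v_n'$. Each $v_k'$ satisfies $u$, by (\ref{c:spy}) and persistence. By (\ref{c:clock}), it also satisfies $c_{n+1}$, $\sy{old}$ and $g_{n+1}$, and there is a step $v_n'\to_3v_{n+1}'$ to a world satisfying $c_{n+1}$. This gives (i) for $n+1$. By (\ref{c:grow}), there is a $b$-path of two steps from $v_0'$. Push it to $v_1'$. Its last world then satisfies $\sy{old}$, and hence $g_{n+1}$, so the path extends by two more steps. Continuing in this way, we obtain a $b$-path $\xi$ from $v_n'$ to a world $z$, spelling $X_{n+1}^{2n+2}$.

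\emph{Its shape.} The $b$-path from $v_n$ through $v_n'$ to $z$ spans a grid with the $a$-path (ii). This grid lies within distance $5$. Let $w$ be its far corner. The side from $m$ to $w$ contains a copy of $\xi$. By Lemma~\ref{lem:measure} applied to (iii), at most $n$ worlds on $\xi$ satisfy $F_{n+1}$, and at most $n$ satisfy $S_{n+1}$. By (\ref{f:order}), at most one satisfies $M_{n+1}$, and at most one satisfies $E_{n+1}$. There are $2n+2$ worlds, so all four bounds are attained and no world is counted twice. By (\ref{f:order}) again, $\xi$ spells $F_{n+1}^nM_{n+1}S_{n+1}^nE_{n+1}$.

\emph{A $\mathsf{P}_{n+1}$-ruler.} The world $z$ satisfies $E_{n+1}$ and inherits $t_a$ from $v_n$. The side of the grid from $z$ to $w$ spells $F_n^{n-1}M_n$. Every $b$-path from $w$ continues a $b$-path from $m$, so by Lemma~\ref{lem:measure} none spells $Y_{n+1}^{n+1}$. Lemma~\ref{lem:build} gives a $\mathsf{P}_{n+1}$-ruler of length $n$ beginning at $z$. Its tiles are spelled on a $b$-path from $w$. By Lemma~\ref{lem:measure}, they may stand above the tiles of (iii).

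\emph{A $\mathsf{Q}_{n+1}$-ruler.} Push $\xi$ along $v_n'\to_3v_{n+1}'$. The copy lies within distance $4$ and ends in a world $z'$ with $z\to_3z'$. Its first half gives (ii) for $n+1$, and ends in a world $m'$ satisfying $M_{n+1}\wedge t_3$. Its second half spells $S_{n+1}^nE_{n+1}$. By Lemma~\ref{lem:measure} applied to the ruler at $z$, no $3$-path from $z'$ spells $Z^{n+2}$. Lemma~\ref{lem:build} now gives (iii) for $n+1$, beginning at $m'$. By Lemma~\ref{lem:measure}, its first $n$ tiles may stand above those of the $\mathsf{P}_{n+1}$-ruler.

The rulers carry rows of tiles of lengths $1,1,2,2,3,3,\dots$. Each row matches horizontally by (\ref{f:hor}), and each fits on top of the preceding one. These rows contain arbitrarily large squares. \qed
\end{proof}

\subsection{From a Tiling to a Model}

Let $f(j,y)$, for $j,y\ge1$, be the tile in column $j$ and row $y$ of a tiling. The model will be a product of three trees, with four extra worlds.

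Let $\pi$ range over the words in $1\{1,2\}^*$. The \emph{age} $\tau(\pi)$ is the number of maximal blocks of equal letters in $\pi$, and $\tau(\varepsilon)=0$. A word of age $n\ge1$ thus ends in $a_n$. Let $\pi|a$ be the longest prefix of $\pi$ ending in $a$, or $\varepsilon$ if there is none. Each tree has a \emph{trunk}, to whose nodes finite chains called \emph{branches} are attached.
\begin{itemize}
\item For $a\in\{1,2\}$, the trunk of $T_a$ consists of the words $\pi|a$, ordered by prefix. Each trunk node of age $n\ge1$ carries one branch of $3n-1$ nodes, all of age $n$.
\item The trunk of $T_3$ is a chain $d_0<d_1<\cdots$. For every $n\ge1$, each $d_k$ carries a branch of $n$ nodes, all of age $n$.
\end{itemize}
Trunk nodes have \emph{position} $0$, and the nodes of a branch have positions $1,2,\dots$. Everything above a branch node lies on the same branch. In $T_1$ and $T_2$, ages do not decrease upwards. Put $U=\{(\pi|1,\pi|2):\pi\in1\{1,2\}^*\}$.

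The worlds are the triples $\alpha\in T_1\times T_2\times T_3$ and four \emph{spies}. On triples, $R_a$ moves the coordinate $\alpha_a$ weakly upwards and fixes the others. The symbol $e_a$ holds if $\alpha_a$ has odd height, roots having height $0$. There is one spy for each pair of truth values of $e_1$ and $e_2$. Of the other named symbols, spies satisfy only $e_3$ and $o$. Two spies are $R_1$-related if they agree on $e_2$, and $R_2$-related if they agree on $e_1$. Finally, $R_3$ relates a spy to itself and to each triple with $(\alpha_1,\alpha_2)\in U$ that agrees with it on $e_1$ and $e_2$.

All three relations are preorders. Condition (CR) is clear except in one case: a spy has an $R_a$-edge to a different spy and an $R_3$-edge to a triple $(\pi|1,\pi|2,\alpha_3)$. Replacing $\pi$ by $\pi a$ moves the coordinate $a$ to a child and fixes the other coordinates. This closes the square.

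We now give the valuation on triples. Put $\sy{now}=\max(\tau(\alpha_1),\tau(\alpha_2))$.
\begin{itemize}
\item $o$ is false; $t_a$ holds iff $\alpha_a$ is on the trunk; $u$ holds iff $(\alpha_1,\alpha_2)\in U$.
\item $c_i$ holds iff $u$ holds, $\sy{now}\equiv i\pmod 4$, and $\alpha_3=d_k$ with $k\le\sy{now}$.
\item $\sy{old}$ holds iff $\alpha_3=d_k$ with $k<\sy{now}$.
\item $Z^\theta$ holds iff $\alpha_3$ has position $j\ge1$ and age $n\le\sy{now}$, and $\theta=f(j,2n)$.
\end{itemize}
For a given $i$, put $a=a_i$, $b=a_{i-1}$ and $n=\tau(\alpha_a)$, and let $l$ be the position of $\alpha_a$. Call $\alpha$ \emph{$i$-live} if $n\equiv i\pmod4$ and $1\le n\le\tau(\alpha_b)+1$. Each of the following notions applies only to $i$-live triples.
\begin{itemize}
\item $F_i$, $M_i$, $S_i$, $E_i$ hold iff $0<l<n$, $l=n$, $n<l<2n$, $l=2n$, respectively.
\item $Y_i^\theta$ holds iff $l>2n$ and $\theta=f(l-2n,2n-1)$.
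\item $g_i$ holds iff $\tau(\alpha_b)=n-1$ and $\alpha_3=d_k$, with $k<n$ and $l\le2k$.
\item $\alpha$ is a \emph{$\mathsf{Q}_i$-cell} $(k,j)$ if $l=n+k$ with $0\le k\le n$, and $\alpha_3$ has position $j$ and either lies on the trunk or has age $n$.
\item $\alpha$ is a \emph{$\mathsf{P}_i$-cell} $(k,j)$ if $l=2n+j$ with $j\ge0$, and $\alpha_b$ has age $n-1$ and position $k\le n-1$.
\end{itemize}
We call $n$ the age of the cell. For each kind, $\sy{in}$, $\sy{prev}$ and $\sy{new}$ hold exactly at its cells $(k,j)$ with $j\le k$, $j=k-1$ and $j=k$, respectively.

\begin{lemma}\label{lem:tomodel}
If the tiling system tiles the quadrant, then $(\chi,\iota)$ is globally satisfiable.
\end{lemma}

\begin{proof}
The persistence constraints hold because ages in $T_1$ and $T_2$ do not decrease. In particular, moving the coordinate $s$ upwards takes a cell to a cell with the same age and the same $(k,j)$. Constraints (\ref{c:spy}) and (\ref{c:trunk}) are immediate, and no path matches (\ref{f:order}). The formula $\iota$ holds at the spy that sees $(1,\varepsilon,d_0)$. From that triple, go to $d_1$, then two steps up the branch of the word $1$, and then into the branch of age $1$ above $d_1$.

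\emph{Constraints (\ref{c:clock}) and (\ref{c:grow}).} Let $c_{i-1}$ hold at $(\pi|1,\pi|2,d_k)$, so that $\pi$ ends in $b$. An $a$-step to a world satisfying $u$ replaces $\pi$ by a longer word $\pi'$ with $\pi'|b=\pi$. Hence $\pi'\in\pi a^+$, and $\sy{now}$ increases by exactly one. The target therefore satisfies $c_i$, $\sy{old}$ and $g_i$, and $c_i$ still holds after a step to $d_{k+1}$. Next let $g_i$ hold. As $l+2\le2k+2\le2n$, the next two positions on the branch satisfy $X_i$. A further $3$-step to a world satisfying $\sy{old}$ leads to some $d_{k'}$ with $k<k'<n$. Since $l+2\le2k'$, the symbol $g_i$ holds there.

\emph{Constraint (\ref{c:ruler}).} We claim that a $p$-step from a world satisfying $\sy{init}\vee\sy{in}$ to a world satisfying $\sy{walk}$ ends in a cell $(k,j)$ with $j<k$. For $\mathsf{Q}_i$ this is clear, since $\sy{init}$ defines the cells $(0,0)$. For $\mathsf{P}_i$, the new $b$-coordinate has age at least $n-1$, because the source is $i$-live. Its age is at most $n+1$ and congruent to $n-1$ modulo $4$, because the target is $(i-1)$-live. So its age is $n-1$. Its position is at most $n-1$ and exceeds the old position, which is at least $j$. This proves the claim. From the cell $(k,j)$, consecutive $q$-steps lead through cells $(k,j+1),\dots,(k,k)$, all of which satisfy $G\wedge\sy{in}$. The first disjunct of (\ref{c:ruler}) holds if $j=k-1$, and the second holds otherwise.

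\emph{Patterns (\ref{f:hor})--(\ref{f:ver}).} A $p$-step between cells of one kind preserves the age and $j$, and a $q$-step between them preserves the age and $k$. So $p;\sy{prev}?;q;\sy{new}?$ leads from a cell $(j,j)$ to a cell $(j+1,j+1)$ of the same age. From a world satisfying $\sy{init}$, it leads to a cell $(1,1)$. At a cell $(j,j)$ of age $n$ with $j\ge1$, the tile recorded by $G$ is $f(j,2n)$ for $\mathsf{Q}_i$ and $f(j,2n-1)$ for $\mathsf{P}_i$. This excludes (\ref{f:hor}).

Suppose that a path matches (\ref{f:len}) or (\ref{f:ver}). No world satisfies $\sy{init}\wedge\sy{end}$, so the path makes at least one round. After round $j$ it is at a cell $(j,j)$ of some fixed age $n$. The test $\sy{end}?$ forces the number $r$ of rounds to be $n$ for $\mathsf{Q}_i$ and $n-1$ for $\mathsf{P}_i$. In both cases $r+\delta=n$. The tests of the measured formula occur at strictly increasing $s$-coordinates, all on one branch. Let $n'$ be the age of that branch.
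\begin{itemize}
\item For $\mathsf{Q}_i$, the tested worlds are $(i+1)$-live, so $n'\le n+1$. Each measured formula can hold at only $n'-1$ positions of the branch.
\item For $\mathsf{P}_i$, we have $n'\le\sy{now}=n$, and the branch has $n'$ positions.
\end{itemize}
Thus at most $n$ of these tests succeed, whereas (\ref{f:len}) needs $n+1$. Pattern (\ref{f:ver}) needs exactly $n$. Then $n'$ has its largest possible value, and the positions are visited in order without omission. So the tile recorded by $H$ after round $j$ is $f(j,2n+1)$ for $\mathsf{Q}_i$ and $f(j,2n)$ for $\mathsf{P}_i$. It may stand above the tile recorded by $G$, which excludes (\ref{f:ver}). No forbidden pattern is matched, so the automaton symbols can be interpreted as required. \qed
\end{proof}

\begin{theorem}\label{thm:triangle}
If $\Gamma$ has a triangle, then $\CG$ is undecidable and lacks the finite model property, and global satisfiability is undecidable.
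\end{theorem}

\begin{proof}
Global satisfiability of $(\chi,\iota)$ implies satisfiability of $\iota\wedge\Box^{\le7}\chi$. By Lemmas~\ref{lem:totiling} and~\ref{lem:tomodel}, both are equivalent to the existence of a tiling. The finite model property would imply decidability. \qed
\end{proof}

\section{Lower Bounds for Global Satisfiability}\label{sec:global}

Under a global assumption, longer cycles also suffice for undecidability, because they generate a tiling of the Euclidean or the hyperbolic plane. Let $K$ be a group with a fixed finite generating set. Its \emph{domino problem} takes a finite set of tiles and a binary relation $B_a$ on tiles for each generator $a$. It asks whether there is a map $f$ from $K$ to tiles with $(f(g),f(ga))\in B_a$ for all $g$ and $a$. The problem is undecidable for $\mathbb{Z}^2$ \cite{Ber66} and for fundamental groups of closed orientable surfaces of genus at least $2$ \cite{ABM19}. Undecidability does not depend on the generating set, and it passes from a finitely generated subgroup to the whole group \cite{ABJ18}.

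\begin{theorem}\label{thm:cycle}
If $\Gamma$ has a cycle, then global satisfiability is undecidable.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:triangle}, we may assume that a shortest cycle has length $k\ge4$. It has no chords, and we use only its agents. Let $K$ be the right-angled Coxeter group generated by them, with relations $a^2=1$, and $ab=ba$ for $a\sim b$. We need the following standard facts \cite{Dav08}. The group $K$ is the reflection group of a right-angled $k$-gon, and it contains the fundamental group of a closed orientable surface of genus at least $1$. Its domino problem is therefore undecidable. Let $D(g)$ be the set of generators $a$ for which $ga$ is shorter than $g$. Then $D(g)$ is a clique, so $|D(g)|\le2$. If $a\notin D(g)$, then $ga$ is longer than $g$ and $D(ga)=D(g)\cdot a$, where $D\cdot a=\{a\}\cup\{b\in D:b\sim a\}$.

The generators are involutions, so we may assume that each $B_a$ is symmetric. A \emph{colour} is a symbol $(\theta,D)$, where $\theta$ is a tile and $D$ is a clique. For $a\notin D$, its \emph{$a$-sequels} are the colours $(\theta',D\cdot a)$ with $(\theta,\theta')\in B_a$. Let $\chi$ say that exactly one colour holds and that
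\[\kappa\then\Diamond_a\kappa^a\wedge\Box_a(\kappa\vee\kappa^a)\]
for each colour $\kappa=(\theta,D)$ and each $a\notin D$, where $\kappa^a$ is the disjunction of the $a$-sequels of $\kappa$. Put $\varphi=\bigvee_\theta(\theta,\emptyset)$.

Given a solution $f$, colour $g\in K$ by $(f(g),D(g))$. Let $R_a$ consist of the identity and the pairs $(g,ga)$ with $a\notin D(g)$. It is transitive, since no two such pairs compose. Condition (CR) holds because $gab=gba$ for $a\sim b$. This model globally satisfies $(\chi,\varphi)$.

Conversely, take any model of $(\chi,\varphi)$. By induction on length, we choose worlds $h(g)$ with colours of the form $(f(g),D(g))$. We require that, for $a\in D(g)$, the world $h(g)$ is an $R_a$-successor of $h(ga)$ and its colour is an $a$-sequel of that of $h(ga)$. For $g=1$ use $\varphi$, and for $|D(g)|=1$ use the diamond in $\chi$. If $D(g)=\{a,b\}$, apply (CR) at $h(gab)$ to obtain $h(g)$ with $h(ga)R_ah(g)$ and $h(gb)R_bh(g)$. By the box in $\chi$ at $h(ga)$, the clique in the colour of $h(g)$ contains $b$. By symmetry, it contains $a$. This colour therefore differs from those of $h(ga)$ and $h(gb)$, and so it is a sequel of both. The map $f$ is a solution. \qed
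\end{proof}

The decidable cases of global satisfiability are hard as well. A \emph{lossy channel system} has finitely many states and one queue. A transition $(q,!m,q')$ appends the letter $m$, and a transition $(q,?m,q')$ removes $m$ from the front. Letters may be lost at any time. Whether a state $q_f$ is reachable from $(q_0,\varepsilon)$ cannot be decided in multiply recursive time \cite{CS08,Sch16}.

\begin{theorem}\label{thm:lcs}
If $\Gamma$ has an edge, then global satisfiability cannot be decided in multiply recursive time, and in particular not in primitive recursive time.
\end{theorem}

\begin{proof}
Let $1\sim2$, and define steps for these two agents as in Section~\ref{sec:triangle}. Take symbols for the states and the letters, and symbols $\#$, $\sy{old}$, and $w_m$ for each letter $m$. The letters and $\#$ persist along $1$, and each $w_m$ persists along $2$. The other conjuncts of $\chi$ are $\neg q_f$, $\#\then[1]\sy{old}$, $w_m\wedge\sy{old}\then\stp{2}(m\wedge\stp{2}\#)$, and
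\begin{align*}
q&\then\stp{1}(q'\wedge w_m)&&\text{for each transition }(q,!m,q'),\\
q&\then[2](m\then[2](\#\then q'))&&\text{for each transition }(q,?m,q').
\end{align*}
We show that $(\chi,q_0\wedge\#)$ is globally satisfiable iff $q_f$ is unreachable.

In any model, each reachable configuration $(q,m_1\cdots m_k)$ is represented by a $2$-path that begins at a world satisfying $q\wedge\#$ and spells $m_1\#\cdots m_k\#$. This follows by induction on runs. For a read, drop the first two steps. For a loss, drop the last two steps or merge three steps into one. For a write, push the path along the $1$-step given by $\chi$; its last world then satisfies $w_m\wedge\sy{old}$, so it extends as required. Hence $q_f$ is unreachable.

Conversely, suppose that $q_f$ is unreachable. Take the pairs $(\sigma,l)$ of a word and a natural number. Let $R_1$ weakly extend $\sigma$, let $R_2$ weakly increase $l$, and let $e_1,e_2$ record the parities of $|\sigma|$ and $l$. The $j$th letter of $\sigma$ holds at $(\sigma,2j-1)$. At $(\sigma,2j)$, the symbol $\#$ holds if $j\le|\sigma|$, and $\sy{old}$ holds if $j<|\sigma|$. A state $q$ holds there if $j\le|\sigma|$ and $(q,\sigma_{j+1}\cdots\sigma_{|\sigma|})$ is reachable. Finally, $w_m$ holds when $\sigma$ ends in $m$. The conjuncts for reads hold because the letters skipped by the two steps can be lost. The other conjuncts are immediate. \qed
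\end{proof}

\section{Closing Remarks}\label{sec:closing}

Theorems~\ref{thm:fmp}--\ref{thm:cycle} establish Table~\ref{tab:main}. They also show how far the programme of \cite{NMD14} can be extended to confluence between transitive agents. If $\Gamma$ has a cycle, no effective calculus for arbitrary clause sets is sound, complete and terminating. If it has a triangle, this remains so for clause sets obtained by translating single formulae. For forests a terminating method exists. However, consider a complete method that fixes its definition symbols in advance and runs in time elementary in their number and the input size. By Theorem~\ref{thm:lcs}, one edge is enough to rule out any multiply recursive bound on that number.

Confluence axioms with several agents were studied by Catach \cite{Cat88}. The closest negative results concern products and commutators. Gabelaia, Kurucz, Wolter and Zakharyaschev \cite{GKWZ05} prove undecidability for two $\mathsf{K4}$ or $\mathsf{S4}$ agents that satisfy both confluence and commutativity. Hirsch, Hodkinson and Kurucz \cite{HHK02} prove it for all logics between $\mathsf{K}^3$ and $\mathsf{S5}^3$. Neither result applies to $\CG$, which lacks commutativity. Kurucz \cite{Kur15} studies some logics strictly between fusions and commutators, where one component is weakly connected. Two preorders with confluence conditions also occur in intuitionistic modal logic, for which finite frame properties are proved in \cite{BDFM24}. We know of no earlier undecidability result for transitive agents under the axioms $\mathbf{G}_{a,b}$ alone.

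Several tools used here come from earlier work. Kruskal's theorem and lossy channel systems were applied to products with expanding domains in \cite{GKWZ06}, and Theorem~\ref{thm:lcs} follows the idea of the lower bound given there. Using a simulation as an accessibility relation follows the non-deterministic semantics of Fern\'andez-Duque \cite{Fer09}. Ideal decompositions are standard for well-structured transition systems \cite{FG09}. The symbols $e_a$ are a form of the chessboard technique used in \cite{GKWZ05,Kur15}, and spy points come from hybrid logic \cite{BS95}. Excluding errors by matching an upper and a lower bound on a size is familiar from lossy counter machines \cite{May03}. What is added here is the layered construction for graphs without triangles, and the rulers, which renew the upper bound indefinitely within a fixed distance of the initial world.

We have not determined the complexity of $\CG$ itself for graphs without triangles, nor an upper bound matching Theorem~\ref{thm:lcs}. The classification also leaves out non-transitive agents and graphs with loops, that is, agents that are confluent with themselves.

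\begin{thebibliography}{99}
\bibitem{ABJ18} N.~Aubrun, S.~Barbieri, E.~Jeandel. About the domino problem for subshifts on groups. In \emph{Sequences, Groups, and Number Theory}, chapter 9. Birkh\"auser, 2018.
\bibitem{ABM19} N.~Aubrun, S.~Barbieri, E.~Moutot. The domino problem is undecidable on surface groups. In \emph{MFCS}, 2019. arXiv:1811.08420.
\bibitem{BN98} F.~Baader, T.~Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.
\bibitem{BDFM24} P.~Balbiani, M.~Di\'eguez, D.~Fern\'andez-Duque, B.~McLean. Constructive S4 modal logics with the finite birelational frame property. arXiv:2403.00201, 2024.
\bibitem{Ber66} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS} 66, 1966.
\bibitem{BRV01} P.~Blackburn, M.~de Rijke, Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.
\bibitem{BS95} P.~Blackburn, J.~Seligman. Hybrid languages. \emph{J. Logic, Language and Information} 4, 1995.
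\bibitem{Cat88} L.~Catach. Normal multimodal logics. In \emph{AAAI}, 1988.
\bibitem{CS08} P.~Chambart, Ph.~Schnoebelen. The ordinal recursive complexity of lossy channel systems. In \emph{LICS}, 2008.
\bibitem{Dav08} M.~W.~Davis. \emph{The Geometry and Topology of Coxeter Groups}. Princeton University Press, 2008.
\bibitem{Fer09} D.~Fern\'andez-Duque. Non-deterministic semantics for dynamic topological logic. \emph{Ann. Pure Appl. Logic} 157, 2009.
\bibitem{FG09} A.~Finkel, J.~Goubault-Larrecq. Forward analysis for WSTS, part I: Completions. In \emph{STACS}, 2009.
\bibitem{GKWZ05} D.~Gabelaia, A.~Kurucz, F.~Wolter, M.~Zakharyaschev. Products of `transitive' modal logics. \emph{J. Symbolic Logic} 70(3):993--1021, 2005.
\bibitem{GKWZ06} D.~Gabelaia, A.~Kurucz, F.~Wolter, M.~Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. \emph{Ann. Pure Appl. Logic} 142, 2006.
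\bibitem{HHK02} R.~Hirsch, I.~Hodkinson, A.~Kurucz. On modal logics between $K\times K\times K$ and $S5\times S5\times S5$. \emph{J. Symbolic Logic} 67, 2002.
\bibitem{Kru60} J.~B.~Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. \emph{Trans. AMS} 95, 1960.
\bibitem{Kur15} A.~Kurucz. Bimodal logics with a `weakly connected' component without the finite model property. arXiv:1502.05834, 2015.
\bibitem{May03} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoret. Comput. Sci.} 297, 2003.
\bibitem{NMD14} C.~Nalon, J.~Marcos, C.~Dixon. Clausal resolution for modal logics of confluence. In \emph{IJCAR}, 2014. arXiv:1405.0293.
\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Trans. Comput. Theory} 8(1), 2016.
\end{thebibliography}

\end{document}
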